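\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
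\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{\bf Two kinds of heterogeneity set the dimension floor in transfer learning for factor-augmented sparse linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Jiang (2025) showed that in transfer learning for the factor-augmented sparse linear model, the minimax squared $\ell_2$-error stays above order $sb^2/p^2$ at every sample size. Here $p$ is the dimension, $s$ the sparsity, and $b$ the size of the factor effect. We determine how far this floor can be lowered when the domains differ. Suppose that any two loading spaces are separated by $\theta$, with the separation spread over the coordinates, and that any two idiosyncratic covariance matrices differ by at most $\eps$ in matrix $\ell_1$-norm. For domains of equal size $n$ and total size $N$ that share the regression coefficients, the minimax rate is
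\[
\Big(1+\frac{b^2}{p}\Big)\frac{s\log p}{N}+\frac{sb^2}{p^2}\min\Big\{1,\ \frac{\eps^2}{\theta^2}+\frac{p\log p}{N\theta^2}\Big(1+\frac1{n\theta^2}\Big)\Big\}.
\]
The lower bound holds for $s\le\sqrt p$ and up to $e^{cp}$ domains. The upper bound also requires $s^2\le c\min(p,N/\log p)$, at least logarithmically many observations per domain, and an explicit condition that excludes extremely weak separation. Thus heterogeneous loadings help, heterogeneous idiosyncratic covariances hurt, and the floor depends on their ratio. The rate is attained by a linear program built from sample determinants. The result covers many small sources whose loadings differ by much less than their estimation error. We also give an example in which the minimax error tends to zero, while Oracle-Trans-FARM remains at the floor for all tuning parameters.
\end{abstract}

\newpage
\section{Introduction}\label{sec1}
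Transfer learning uses related source datasets to improve estimation in a target dataset. In sparse regression, sources that share the target coefficients can simply be pooled, and the squared error is then of order $s\log p/N$, where $N$ is the total sample size \citep{li2022,tian2023}. Differences between the covariate distributions usually enter this theory as a nuisance to be bounded.

The situation changes when latent factors drive both the covariates and the response. In the factor-augmented regression model (FARM) of \citet{fan2024},
\begin{equation}\label{eq:farm}
y=x^\top\beta+f^\top\varphi+\cE,\qquad x=Bf+u,
\end{equation}
only $(x,y)\in\R^p\times\R$ is observed, and $\beta$ is $s$-sparse. \citet{fu2025} proposed a transfer procedure for this model, Trans-FARM, and found that pooling has a limit. If $\|\varphi\|_2\le b$ in each domain, the minimax squared $\ell_2$-error is at least of order $sb^2/p^2$, even when all domains share $\beta$ and $N\to\infty$. The reason is that an entry of $B$ can be moved by order $1/p$ and the change absorbed into $\cov(u)$. We call this term the \emph{dimension floor}.

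Their model allows each domain its own loading matrix $B_k$ and idiosyncratic covariance $\Sigma_k$. Their least favorable parameters, however, give all domains the same $\Sigma_k$ and the same loadings on the factor that affects the response. This leaves open whether the floor persists for sources that really differ from one another, and what replaces it if it does not.

That a change in second moments can identify a confounded coefficient is a classical idea, known as identification through heteroskedasticity \citep{sentana2001,rigobon2003,lewbel2012}. The causal Dantzig of \citet{roth2019} is a high-dimensional method of this kind. It assumes that the covariance between $x$ and the regression error is invariant, whereas here that covariance is $B_k\varphi_k$ and varies with the domain. Methods for a single domain rely on the confounding being dense \citep{cevid2020,guo2022,fan2024} and are subject to the floor. Among recent papers on factor models, \citet{chai2026} use similar loadings to transfer factor estimates, and \citet{gu2026} use dissimilar loadings to separate invariant factors from domain-specific ones. Our regime of many small sources is related to many weak instruments \citep{chao2005} and to many experiments with few repetitions \citep{schur2026}. To our knowledge, none of these works determines the floor, or the minimax rate for $\beta$, in terms of the differences between domains.

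We measure these differences by the separation $\theta$ of the loading spaces and the distance $\eps$ between the idiosyncratic covariances. Throughout, the domains share $\beta$, have equal sample sizes, and have the same fixed number of strong factors. The results are as follows.
\begin{itemize}
\item \textbf{A sharp minimax rate.} Theorems~\ref{thm:upper} and~\ref{thm:lower} give bounds that match up to constants under $\ell_1$ and $\ell_2$ losses, subject to the size conditions \eqref{eq:C1} and \eqref{eq:C2}. For $\theta\ge C/p$, the error that remains as the sample sizes grow has order $(sb^2/p^2)\min(1,\eps^2/\theta^2)$. The floor of \citet{fu2025} is therefore unimprovable when $\eps\gtrsim\theta$, and is too large when $\eps\ll\theta$.
\item \textbf{The cost of small sources.} A domain of size $n$ estimates a loading only to accuracy $n^{-1/2}$. Under the same conditions, differences of size $\theta\ll n^{-1/2}$ remain useful when there are many domains. The variance of the correction is then multiplied by $1/(n\theta^2)$, and we prove that this factor is unavoidable. The bias does not increase.
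\item \textbf{An estimator that attains the rate, and a limit of Trans-FARM.} Our estimator solves a linear program whose moment conditions are exactly unbiased when $\eps=0$. Theorem~\ref{thm:example} gives two domains with $\eps=0$ and orthogonal loadings on which no tuning brings Oracle-Trans-FARM below the floor.
\end{itemize}

\textbf{Notation:} For a matrix $A$, we write $\|A\|_2$ for the spectral norm, $\|A\|_1$ for the largest absolute column sum, $\|A\|_{\max}$ for the largest absolute entry, $A_{j\cdot}$ for the $j$-th row, and $\adj(A)$ for the adjugate. The vectors $e_j$ form the standard basis, and $\one_{\cS}$ is the indicator of a set $\cS$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; for a random vector we take the supremum over unit directions. We write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the numbers $r$ and $C_0$ introduced below, unless stated otherwise.

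\section{Preliminaries and Model Formulation}\label{sec2}
There is a target domain $k=0$ and there are $K\ge1$ sources. The domains are independent, and domain $k$ supplies $n$ i.i.d.\ observations from
\begin{equation}\label{eq:model}
y=x^\top\beta+f^\top\varphi_k+\cE,\qquad x=B_kf+u,\qquad \cov(f)=I_r,\quad \cov(u)=\Sigma_k.
\end{equation}
The variables $f,u,\cE$ are independent and centered, and their laws may depend on $k$. The number of factors $r\ge1$ is fixed and known. Put $N=(K+1)n$ and $L=\log\{p(K+1)\}$. A common $\beta$ is the case $\eta=0$ of \citet{fu2025}, in which their floor is the only term that does not decrease with $N$.

Fix a constant $C_0$ that is sufficiently large in terms of $r$. Let $\eps\ge0$, $0<\theta\le1$ and $b>0$; these may depend on $n,p,K$.

\begin{assumption}[Regularity]\label{as1}
In each domain, $f$, $u$ and $\cE$ have sub-Gaussian norms at most $C_0$. The eigenvalues of $B_k^\top B_k$ lie in $[p/C_0,C_0p]$, and $\|B_k\|_{\max}\le C_0$. Moreover, $\lambda_{\min}(\Sigma_k)\ge1/C_0$ and $\|\Sigma_k\|_1\le C_0$.
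\end{assumption}

\begin{assumption}[Idiosyncratic heterogeneity]\label{as2}
$\|\Sigma_k-\Sigma_l\|_1\le\eps$ for all $k,l$.
\end{assumption}

\begin{assumption}[Loading heterogeneity]\label{as3}
For all $k\ne l$ and $a\in\R^{2r}$, the matrix $B=[B_k,B_l]$ satisfies
\[
\|Ba\|_2\ge\theta\sqrt p\,\|a\|_2/C_0,\qquad \|Ba\|_\infty\le C_0\,p^{-1/2}\|Ba\|_2 .
\]
\end{assumption}

Let $\Theta(s,b,\theta,\eps)$ be the set of models \eqref{eq:model} that satisfy Assumptions~\ref{as1}--\ref{as3}, $\|\beta\|_0\le s$ and $\max_k\|\varphi_k\|_2\le b$.

\begin{remark}
Assumption~\ref{as1} is part of Assumptions 1--2 of \citet{fu2025}. Assumption~\ref{as2} takes the place of their Assumption 3, and is vacuous for $\eps\ge2C_0$. Assumption~\ref{as3} says that all principal angles between two loading spaces are at least of order $\theta$, and that the joint span is not concentrated on a few coordinates. The models in our lower bounds are Gaussian, with $B_k^\top B_k$ diagonal and $\|\Sigma_k-I_p\|_1\le1/4$. They satisfy all of Assumptions 1--3 of \citet{fu2025} for suitable constants, so adding those assumptions does not change our results.
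\end{remark}

We need only a crude first estimate of the factors. Let $n'=\lfloor n/8\rfloor$. In each domain, group $8n'$ observations into disjoint pairs and replace each pair by its difference divided by $\sqrt2$. The new observations follow \eqref{eq:model} with the same parameters and comparable sub-Gaussian norms, and $u$ is now \emph{symmetric}. Split them into four folds of size $n'$, with design matrices $X_k^{[1]},\dots,X_k^{[4]}$. Let the columns of $\hat F_k/\sqrt{n'}$ be the top $r$ left singular vectors of $X_k^{[1]}$, and set
\begin{equation}\label{eq:W}
W_k=X_k^{[1]\top}\hat F_k/(n'p).
\end{equation}
The next lemma shows that $W_k$ is a diversified projection in the sense of \citet{fanliao2022}.

\begin{lemma}\label{lem:W}
Suppose that Assumption~\ref{as1} holds and $n\wedge p\ge C_*L$ for a sufficiently large constant $C_*$. For each $k$, with probability at least $1-e^{-3L}$, we have $\|W_k\|_{\max}\lesssim1/p$, and all singular values of $B_k^\top W_k$ are of order one.
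\end{lemma}

\section{Transfer Learning with Heterogeneous Factor Structures}\label{sec3}
\subsection{Determinantal Estimation and Minimax Rates}\label{sec3.1}
We first explain the construction. Within one domain, the factor effect is removed by subtracting a proxy $h^\top x$ with $B_k^\top h=\varphi_k$. This gives
\[
\E[x(y-x^\top\beta-x^\top h)]=-\Sigma_kh.
\]
The right side can have entries of order $b/p$, which produces the floor. Now draw an observation from domain $k$ or domain $l$ according to a fair sign $\sg=1$ or $\sg=-1$. If $B_k^\top h=\varphi_k$ and $B_l^\top h=-\varphi_l$, then
\begin{equation}\label{eq:cancel}
\E[x(y-x^\top\beta-\sg\,x^\top h)]=-\tfrac12(\Sigma_k-\Sigma_l)h .
\end{equation}
Assumption~\ref{as3} provides such an $h$ with $\|h\|_\infty\lesssim b/(\theta p)$, so the bias becomes $O(\eps b/(\theta p))$.

The vector $h$ is unknown and differs from pair to pair. A plug-in estimate can introduce a bias that does not average out over many pairs. We instead eliminate $h$ by taking a determinant. The expectation of a sample cross-moment determinant is a known multiple of its population value. This identity goes back to Wilks \citep[see][]{vaart1965}, and \citet{derez2019} used it to remove inversion bias in distributed optimization. We combine it with independent loading estimates on the two sides of the determinant, as in split-sample instrumental variables \citep{angrist1995}, and with the Dantzig selector \citep{candes2007}.

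\begin{algorithm}[Determinantal estimator]\label{alg}
The inputs are the data, $r$, a tuning parameter $\lambda$, and a choice of the \emph{single} or \emph{paired} version.
\begin{enumerate}[leftmargin=*]
\item \underline{\textbf{Preprocessing step}}: Form the four folds and the matrices $W_k$ in \eqref{eq:W}.
\item \underline{\textbf{Grouping step}}: In the single version, each group $\cG=\{k\}$ is one domain. Set $\hat B=\tilde B=W_k$, $c_\cG=1$ and $\sg_i=1$, and let $(x_i,y_i)_{i\le n'}$ be the fourth fold.

In the paired version, the groups are $\{0,1\},\{2,3\},\dots$, and a leftover domain is discarded. For $\cG=\{k,l\}$, set $\hat B=[\hat B_k,\hat B_l]$ and $\tilde B=[\tilde B_k,\tilde B_l]$, where
\[
\hat B_k=X_k^{[2]\top}X_k^{[2]}W_k/n',\qquad \tilde B_k=X_k^{[3]\top}X_k^{[3]}W_k/n'.
\]
Set $c_\cG=(-1)^r\det(\tilde B^\top\hat B)^{-2}$, or $c_\cG=0$ if this determinant vanishes. Draw independent fair signs $\sg_i$. Let $(x_i,y_i)$ be the $i$-th observation in the fourth fold of domain $k$ if $\sg_i=1$, and of domain $l$ otherwise.
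\item \underline{\textbf{Moment step}}: For $t\in\R^p$ and $j\le p$, define
\begin{equation}\label{eq:Psi}
\Psi_j^\cG(t)=c_\cG\det\Bigg[\frac1{n'}\sum_{i=1}^{n'}
\begin{pmatrix}x_{ij}\\ \tilde B^\top x_i\end{pmatrix}
\begin{pmatrix}y_i-x_i^\top t\\ \sg_i\hat B^\top x_i\end{pmatrix}^{\!\top}\Bigg].
\end{equation}
Let $\Psi(t)\in\R^p$ be the average of $\Psi^\cG(t)$ over the groups.
\item \underline{\textbf{Selection step}}: Output $\hat\beta\in\arg\min\{\|t\|_1:\|\Psi(t)\|_\infty\le\lambda\}$, or $0$ if this program is infeasible.
\end{enumerate}
\end{algorithm}

Only the first column of the matrix in \eqref{eq:Psi} depends on $t$. Hence $\Psi$ is affine, and the last step is a linear program.

Define the effective separation $\vartheta$ and two related quantities by
\begin{equation}\label{eq:defs}
\vartheta=\theta\min(1,\theta\sqrt n),\qquad g=\frac1{\vartheta\sqrt p},\qquad
\Lambda=\frac\eps\theta+\frac1\vartheta\sqrt{\frac{p\log p}{N}},
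\end{equation}
and let
\begin{equation}\label{eq:rho}
\rho=\Big(1+\frac b{\sqrt p}\Big)\sqrt{\frac{\log p}N}+\frac bp\min(1,\Lambda).
\end{equation}
The rate displayed in the abstract is of the same order as $s\rho^2$.

\begin{theorem}\label{thm:upper}
There are constants $C_*,C_\lambda,C$ such that the following holds. Suppose that
\begin{equation}\label{eq:C1}
n\wedge p\ge C_*L,\qquad s^2\le C_*^{-1}\min(p,N/\log p).
\end{equation}
If $\Lambda<1$, suppose in addition that
\begin{equation}\label{eq:C2}
\vartheta p\ge C_*,\qquad n\ge C_*(1+g)^4L^2 .
\end{equation}
Run Algorithm~\ref{alg} with $\lambda=C_\lambda\rho$, using the paired version if $\Lambda<1$ and the single version otherwise. Then
\[
\inf_{\Theta(s,b,\theta,\eps)}\Pp\Big\{\|\hat\beta-\beta\|_2\le C\sqrt s\,\rho\ \text{ and }\ \|\hat\beta-\beta\|_1\le Cs\rho\Big\}\ge1-\frac1p .
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:C2} is mild in two main cases. If $\vartheta\ge p^{-1/2}$, then $g\le1$, and for large $p$ the condition asks only that $n\ge CL^2$. Next, let $K=1$ and $\theta\ge C_*/p$. Then $\Lambda<1$ gives $2n\ge p^2g^2\log p$ and $\vartheta=\theta$. Since $(1+g)^4\le16pg^2$, condition \eqref{eq:C2} holds automatically for large $p$.
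\end{remark}

The proof is in Appendix~\ref{secA1}. The next theorem, proved in Appendix~\ref{secA2}, shows that every term of $\rho$ is necessary. It does not require \eqref{eq:C2} or any lower bound on $n$.

\begin{theorem}\label{thm:lower}
There are constants $C_*,c>0$ such that, if $p\ge C_*L$ and $1\le s\le\sqrt p$, then for $q\in\{1,2\}$,
\[
\inf_{\hat\beta}\sup_{\Theta(s,b,\theta,\eps)}\Pp\big\{\|\hat\beta-\beta\|_q\ge c\,s^{1/q}\rho\big\}\ge\frac12 .
\]
The infimum is over all estimators, including randomized ones.
\end{theorem}

Let $\mathcal R$ be the infimum of all $t$ for which some estimator has $\Pp(\|\hat\beta-\beta\|_2^2>t)\le1/4$ throughout $\Theta(s,b,\theta,\eps)$. Under the conditions of Theorem~\ref{thm:upper}, the two theorems give $\mathcal R\asymp s\rho^2$. Letting $n$ grow gives the floor.

\begin{corollary}\label{cor}
Fix $p,K,s,b,\theta,\eps$ with $p\ge C_*L$, $s^2\le p/C_*$ and $\theta\ge C_*/p$. As $n\to\infty$, both $\liminf\mathcal R$ and $\limsup\mathcal R$ are of order
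\[
\frac{sb^2}{p^2}\min\Big(1,\frac{\eps^2}{\theta^2}\Big).
\]
\end{corollary}

\begin{remark}
When $n\theta^2<1$ and $\Lambda<1$, the rate contains the term $sb^2\log p/(Nnp\theta^4)$. The risk then depends on how a fixed total sample is divided among the domains. For example, take $b=1$, $\eps=0$, $\theta=p^{-0.55}$ and $N\asymp p^3$. With two domains, $\mathcal R\asymp sp^{-2.9}\log p$. With $p^2$ domains of size $p$, $\mathcal R\asymp sp^{-2.8}\log p$. Both rates lie polynomially below the floor $sp^{-2}$ and polynomially above the pooled rate $sp^{-3}\log p$.
\end{remark}

\subsection{A Limitation of Oracle-Trans-FARM}\label{sec3.2}
We now show that the improvement cannot be obtained by retuning the estimator of \citet{fu2025}. Let $K=r=1$, and let $(X_k,Y_k)$ be the original data. Let $\hat U_k$ and $\tilde Y_k$ be the residuals of $X_k$ and $Y_k$ after projecting out the top left singular vector of $X_k$. Oracle-Trans-FARM returns $\hat\beta^{\rm TF}=\hat w+\hat\delta$, where
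\begin{align*}
\hat w&\in\arg\min_w\ \frac1{4n}\sum_{k=0}^1\|\tilde Y_k-\hat U_kw\|_2^2+\lambda_w\|w\|_1,\\
\hat\delta&\in\arg\min_\delta\ \frac1{2n}\|\tilde Y_0-\hat U_0(\hat w+\delta)\|_2^2+\lambda_\delta\|\delta\|_1 .
\end{align*}

\begin{theorem}\label{thm:example}
Let $K=r=1$, let $p$ be sufficiently large, and let $1\le s\le\sqrt p$. There is a Gaussian model in $\Theta(s,b,1,0)$ under which, almost surely,
\[
\liminf_{n\to\infty}\ \inf_{\lambda_w,\lambda_\delta\ge0}\|\hat\beta^{\rm TF}-\beta\|_2^2\ge\frac{sb^2}{1024\,p^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{secA3}. For $s^2\le p/C_*$, Corollary~\ref{cor} shows that $\mathcal R\to0$ on the same class. This is consistent with the upper bound of \citet{fu2025}, which assumes $n=O(p\log p)$.

\section{Conclusion}\label{sec4}
The dimension floor is governed by the ratio of idiosyncratic heterogeneity to loading heterogeneity. Under \eqref{eq:C1} and \eqref{eq:C2}, we found the minimax rate up to constants, including the extra variance caused by small sources. Several questions remain open. Our tuning uses $b$, $\theta$ and $\eps$, and we have not studied adaptation to them. We have not treated unequal sample sizes or unequal regression coefficients. Finally, when $\Lambda<1$ and \eqref{eq:C2} fails, Theorem~\ref{thm:lower} still holds, but we do not know whether it is sharp.

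\newpage
\appendix
\section{Proof of Main Results}\label{secA}
The lemmas used here are proved in Appendix~\ref{secB}. Implicit constants do not depend on $C_*$, which is chosen last. Note that $p\ge C_*L$ makes $p$ as large as we need.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{secA1}
We treat both versions together. Put $(\gamma,\varpi)=(p^{-1/2},1/p)$ in the single version and $(\gamma,\varpi)=(g,\eps/(\theta p))$ in the paired version. Let $\kappa=1+\gamma$ and $\lambda_N=\sqrt{\log p/N}$. In the paired version, $\Lambda<1$ gives $\eps\le\theta$ and $g\lambda_N\le1/p$. Hence in both versions
\begin{equation}\label{eq:A1}
\frac1{\sqrt p}\le\gamma\le\frac{\sqrt p}{C_*},\qquad \kappa^4\log p\lesssim n,\qquad
(1+b\gamma)\lambda_N+b\varpi\le\rho,\qquad \kappa^2\lambda_N\lesssim\lambda_N+\frac1{\sqrt p}.
\end{equation}
Write $\Psi^\cG(t)=\Psi^\cG(\beta)-J^\cG(t-\beta)$. The entry $J^\cG_{jj'}$ is \eqref{eq:Psi} with $y_i-x_i^\top t$ replaced by $x_{ij'}$. Let $J$ be the average of the $J^\cG$.

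\medskip\noindent\textbf{Step 1: Removing the factors.}
Fix a group, and let $(x,y,\sg)$ be one of its i.i.d.\ fourth-fold observations. In the single version, put $B=B_k$, $f^\circ=f$ and $a=\varphi_k$. In the paired version, put $B=[B_k,B_l]$ and $a=(\varphi_k^\top,-\varphi_l^\top)^\top$, and let $f^\circ$ be $(f^\top,0)^\top$ if $\sg=1$ and $(0,f^\top)^\top$ otherwise. In both versions,
\[
x=Bf^\circ+u,\qquad y-x^\top\beta=\sg a^\top f^\circ+\cE,\qquad x_{j}=\sg a_j^\top f^\circ+u_j .
\]
Here $\|a\|_2\lesssim b$, and $a_j$ is $B_{j\cdot}^\top$ up to the signs of its entries, so $\|a_j\|_2\lesssim1$. Define
\[
\Sigma^+=\E uu^\top,\qquad \Sigma^-=\E\,\sg uu^\top,\qquad D=\E\,\sg f^\circ f^{\circ\top}.
\]
In the single version, $\Sigma^\pm=\Sigma_k$ and $D=I_r$. In the paired version, $\Sigma^\pm=(\Sigma_k\pm\Sigma_l)/2$ and $D=\diag(I_r,-I_r)/2$. The following quantities depend only on the first three folds:
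\begin{equation}\label{eq:A2}
\begin{gathered}
G=\hat B(B^\top\hat B)^{-1},\qquad \tilde G=\tilde B(B^\top\tilde B)^{-1},\qquad
\omega=c_\cG\det(B^\top\hat B)\det(B^\top\tilde B),\\
Q=I_p-B\tilde G^\top,\qquad V=Q\Sigma^-G,\qquad M=D+\tilde G^\top\Sigma^-G .
\end{gathered}
\end{equation}
Lemma~\ref{lem:pilot} provides an event $\Omega_\cG$, with $\Pp(\Omega_\cG^c)\le e^{-2L}$, on which they are well defined and satisfy its bounds (i)--(iii). In particular, $\|M-D\|_2\le1/4$ by \eqref{eq:A1}, so $\omega\det M$ is positive and of order one. We condition on the first three folds, including their latent variables, and work on $\Omega_\cG$. Write $\E'$ for the conditional expectation.

Let $z=\tilde G^\top x$ and $w=\sg G^\top x$. Replacing $\tilde B^\top x$ and $\sg\hat B^\top x$ by $z$ and $w$ in \eqref{eq:Psi} changes the prefactor from $c_\cG$ to $\omega$. The determinant is unchanged if we subtract a linear function of $z$ from the first row variable, or a linear function of $w$ from the first column variable. We subtract $B_{j\cdot}z$ from $x_j$, and $a^\top w$ or $a_{j'}^\top w$ from the column variable. Since $B^\top G=B^\top\tilde G=I$, this removes $f^\circ$. Thus both $\Psi_j^\cG(\beta)$ and $J_{jj'}^\cG$ have the form
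\begin{equation}\label{eq:A3}
\omega\det\Bigg[\frac1{n'}\sum_i\begin{pmatrix}\xi_i\\z_i\end{pmatrix}\begin{pmatrix}\zeta_i\\w_i\end{pmatrix}^{\!\top}\Bigg],
\qquad \xi=Q_{j\cdot}u,\qquad
\zeta=\begin{cases}\cE-\sg a^\top G^\top u&\text{for }\Psi^\cG_j(\beta),\\ u_{j'}-\sg a_{j'}^\top G^\top u&\text{for }J^\cG_{jj'}.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 2: Conditional means.}
Given $\sg$, the variables $f^\circ,u,\cE$ are independent and centered. Therefore $\E'zw^\top=M$ and $\E'\xi w^\top=V_{j\cdot}$. By Lemma~\ref{lem:det}(a), the conditional mean of \eqref{eq:A3} is
\[
c_{n'}\,\omega\,\{\det(M)\,\E'\xi\zeta-V_{j\cdot}\adj(M)\,\E'z\zeta\},
\]
where $c_{n'}\asymp1$ is deterministic.

For $\Psi_j^\cG(\beta)$, we have $\E'\xi\zeta=-V_{j\cdot}a$ and $\E'z\zeta=-(M-D)a$. Lemma~\ref{lem:pilot}(iii) then gives
\begin{equation}\label{eq:A4}
\E'\Psi^\cG_j(\beta)=-c_{n'}\,\omega V_{j\cdot}\adj(M)Da=-c_{n'}\mu_j+O(b\varpi).
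\end{equation}
For $J_{jj'}^\cG$, we have $\E'\xi\zeta=(Q\Sigma^+)_{jj'}-V_{j\cdot}a_{j'}$ and $\E'z\zeta=\tilde G^\top\Sigma^+e_{j'}-(M-D)a_{j'}$. By Lemma~\ref{lem:pilot}(ii) and $\|\Sigma^+\|_1\le C_0$, the first is $\Sigma^+_{jj'}+O(p^{-1/2})$ and the second is $O(1)$. Since $\|V\|_{\max}\lesssim p^{-1/2}$,
\begin{equation}\label{eq:A5}
\E'J^\cG_{jj'}=c_{n'}\,\omega\det(M)\,\Sigma^+_{jj'}+O(p^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 3: Concentration.}
Lemma~\ref{lem:pilot}(ii) gives $\|Q_{j\cdot}\|_2\lesssim1$. Hence, conditionally, $\|\xi\|_{\psi_2}\lesssim1$ and $\|z\|_{\psi_2}+\|w\|_{\psi_2}\lesssim\kappa$. Also $\|\E'\xi w\|_2\lesssim p^{-1/2}\lesssim1/\kappa$, so Lemma~\ref{lem:det}(b) applies.

For $\Psi_j^\cG(\beta)$ we take $\sigma=1+b\gamma$. Here $\tau\lesssim b/\sqrt p$, and so $\kappa^2\tau\lesssim b(1+\gamma^2)/\sqrt p\lesssim b\gamma$. For $J_{jj'}^\cG$ we take $\sigma=\kappa$, and $\tau\lesssim1$. Let $q_0=2\lceil2\log p\rceil$. For $2\le q\le q_0$, the conditional norms satisfy
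\begin{equation}\label{eq:A6}
\|\Psi^\cG_j(\beta)-\E'\Psi^\cG_j(\beta)\|_{L^q}\lesssim(1+b\gamma)\sqrt{q/n},\qquad
\|J^\cG_{jj'}-\E'J^\cG_{jj'}\|_{L^q}\lesssim\kappa^2\sqrt{q/n}.
\end{equation}

The variables
\[
\chi_j^\cG=\one_{\Omega_\cG}\{\Psi^\cG_j(\beta)-\E'\Psi^\cG_j(\beta)-c_{n'}\mu_j\}
\]
are independent across groups. By \eqref{eq:A6} and Lemma~\ref{lem:pilot}(iii), their unconditional $L^q$ norms are $O((1+b\gamma)\sqrt{q/n})$, and their means are $O(b\varpi)$. By \eqref{eq:A4}, $\Psi_j^\cG(\beta)=\chi_j^\cG+O(b\varpi)$ on $\Omega_\cG$.

The number of groups is of order $N/n$. Apply Lemma~\ref{lem:sum} to $\chi_j^\cG-\E\chi_j^\cG$, and conditionally to $J^\cG_{jj'}-\E'J^\cG_{jj'}$. Take a union bound over the indices and over the events $\Omega_\cG^c$. With probability at least $1-(p+p^2)p^{-4}-p^{-2}\ge1-1/p$, we obtain from \eqref{eq:A1} and \eqref{eq:A5} that
\begin{equation}\label{eq:A7}
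\|\Psi(\beta)\|_\infty\lesssim\rho,\qquad \|J-J_0\|_{\max}\lesssim\lambda_N+p^{-1/2}.
\end{equation}
Here $J_0$ is the average of $c_{n'}\omega\det(M)\Sigma^+$ over the groups, so $J_0\succeq cI_p$.

\medskip\noindent\textbf{Step 4: Error bounds.}
On the event \eqref{eq:A7}, $\beta$ is feasible if $C_\lambda$ is large. Let $\Delta=\hat\beta-\beta$. Then $\|J\Delta\|_\infty\le2\lambda$, and $\|\hat\beta\|_1\le\|\beta\|_1$ implies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Therefore
\[
\{c-Cs(\lambda_N+p^{-1/2})\}\|\Delta\|_2^2\le\Delta^\top J\Delta\le4\lambda\sqrt s\,\|\Delta\|_2 .
\]
By \eqref{eq:C1}, $s(\lambda_N+p^{-1/2})\le2C_*^{-1/2}$, so the factor in braces is at least $c/2$. Hence $\|\Delta\|_2\lesssim\sqrt s\lambda$ and $\|\Delta\|_1\lesssim s\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{secA2}
With $\lambda_N=\sqrt{\log p/N}$, we have $\rho\le\rho_1+\rho_2+\rho_3$, where
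\[
\rho_1=(1+b/\sqrt p)\lambda_N,\qquad \rho_2=(b/p)\min(1,\eps/\theta),\qquad \rho_3=b\min(1/p,\,g\lambda_N).
\]
It suffices to prove the bound with each $\rho_i$ in place of $\rho$.

\medskip\noindent\textbf{Step 1: A family of models.}
Let $m=\lfloor p/(2r+1)\rfloor$. Choose disjoint blocks $\cJ,\cA_1,\dots,\cA_r,\cD_1,\dots,\cD_r$ of $m$ coordinates each. Let $d_{k,h}\in\R^p$ have entries $\pm1$ on $\cD_h$ and zero elsewhere. Let $v$ be supported on $\cJ$ with $\|v\|_\infty\le1/(4p)$, and let $t\in\{0,1\}$. Take $f,u,\cE$ Gaussian, with $\var(\cE)=1$ and $\varphi_k=be_1$, and set
\begin{equation}\label{eq:A8}
\begin{gathered}
B_ke_1=\one_{\cA_1}+\theta d_{k,1}+v,\qquad B_ke_h=\one_{\cA_h}+\theta d_{k,h}\quad(h\ge2),\\
\Sigma_k=I_p-vv^\top-vc_k^\top-c_kv^\top,\qquad c_k=\one_{\cA_1}+t\theta d_{k,1}.
\end{gathered}
\end{equation}
Then $\|\Sigma_k-I_p\|_1\le1/4$, and $B_k^\top B_k$ is diagonal with entries in $[m,2m+1]$. So Assumption~\ref{as1} holds. Moreover,
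\begin{equation}\label{eq:A9}
\|\Sigma_k-\Sigma_l\|_1\le t\,\theta p\|v\|_\infty .
\end{equation}

Call the signs \emph{admissible} if $|d_{k,h}^\top d_{l,h}|\le m/2$ for all $h$ and $k\ne l$. By Hoeffding's inequality, independent fair signs are admissible with probability at least $1-r(K+1)^2e^{-m/8}\ge3/4$. For admissible signs and real $a,a'$, the vector $\nu=aB_ke_h+a'B_le_h$ satisfies
\[
\|\nu\|_2^2\ge m(a+a')^2+\tfrac12\theta^2m(a^2+a'^2),\qquad
\|\nu\|_\infty\le\max\{|a+a'|,\theta(|a|+|a'|)\}\le\frac{2\|\nu\|_2}{\sqrt m}.
\]
Different values of $h$ give disjoint supports. Hence Assumption~\ref{as3} holds.

We use two standard facts. First, since $s\le\sqrt p$ and $p$ is large, there is a set $\mathcal V$ of binary vectors supported on $\cJ$, each with exactly $s$ ones, with pairwise Hamming distances at least $s/2$ and $\log|\mathcal V|\ge cs\log p$ \citep[Lemma 4.10]{massart2007}. Second, if laws indexed by $\mathcal V$ have pairwise KL divergences at most $\frac18\log|\mathcal V|$, then every rule for identifying the index has average error probability at least $7/8-\log2/\log|\mathcal V|\ge3/4$. This is Fano's inequality \citep[see][]{yu1997}.

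\medskip\noindent\textbf{Step 2: The term $\rho_1$.}
Fix admissible signs, take $v=0$, and let $\beta$ range over $\alpha\mathcal V$. The law of $x$ does not depend on $\beta$, and $x_\cJ$ is standard Gaussian. Given $x$, the response is Gaussian with mean $x^\top\beta+b\,\E(f_1\mid x)$ and variance
\[
1+\frac{b^2}{1+m(1+\theta^2)}\ge1+\frac{b^2}p .
\]
The pairwise KL divergences are thus at most $Ns\alpha^2/(1+b^2/p)$. Choose $\alpha=c\rho_1$ with $c$ small. Distinct coefficient vectors are at $\ell_q$-distance at least $\alpha(s/2)^{1/q}$, so Fano's inequality proves the claim.

\medskip\noindent\textbf{Step 3: The term $\rho_2$.}
This step adapts the two-point construction of \citet{fu2025}, which follows \citet{agarwal2012}. Fix admissible signs, and take $t=1$ and $\beta=-bv$. Then $B_ke_1=c_k+v$, and in domain $k$,
\[
\cov(x)=I_p+c_kc_k^\top+\sum_{h\ge2}B_ke_he_h^\top B_k^\top,\qquad \cov(x,y)=bc_k,\qquad \var(y)=1+b^2(1-\|v\|_2^2).
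\]
So $v$ and $-v$ give the same law of the data. Let $v$ have $s$ nonzero entries, each equal to $\min(1,\eps/\theta)/(4p)$. Both models satisfy Assumption~\ref{as2} by \eqref{eq:A9}. Under one of them, any estimator has error at least $b\|v\|_q=s^{1/q}\rho_2/4$ with probability at least $1/2$.

\medskip\noindent\textbf{Step 4: The term $\rho_3$.}
Take $t=0$, so that all $\Sigma_k$ coincide. Let $v$ range over $\alpha\mathcal V$, with $\alpha=c\min(1/p,g\lambda_N)$, and put $\beta=-bv$. Draw all signs independently and fairly. We also reveal, for each observation, the variable $f_*=f_1-v^\top x$. This can only help the estimator.

By \eqref{eq:A8}, $x_\cJ$ is standard Gaussian and is uncorrelated with $(f_*,x_{\cA_1})$. Furthermore,
\[
\var(f_*)=1-\|v\|_2^2,\qquad \cov(f_*,x_j)=1\quad(j\in\cA_1),\qquad y=bf_*+\cE.
\]
All $v\in\alpha\mathcal V$ have the same norm. Hence the joint law of $f_*$, $y$ and the coordinates of $x$ outside $\cD_1$ is the same for all $v$. These variables are independent of the signs $d_{k,1}$ and of $u_{\cD_1}$.

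Condition on these variables in one domain. Let $F_v\in\R^n$ collect the values of $f_*+v^\top x$. The $m$ data columns in $\cD_1$ are then independent, each with law $P_{\theta F_v}$, where
\[
P_a=\tfrac12N(a,I_n)+\tfrac12N(-a,I_n).
\]
Unconditionally, $F_v\sim N(0,I_n)$ and $F_v-F_{v'}\sim N(0,\|v-v'\|_2^2I_n)$. Lemma~\ref{lem:mix}, the Cauchy--Schwarz inequality and $\E\|F_v\|_2^4\le3n^2$ give
\[
\E\KL(P_{\theta F_v}\|P_{\theta F_{v'}})\le\min(5n\theta^2,30n^2\theta^4)\|v-v'\|_2^2\le30n\vartheta^2\|v-v'\|_2^2 .
\]
Summing over columns and domains, the KL divergence between two hypotheses is at most
\[
60Np\vartheta^2s\alpha^2=60Ns\alpha^2/g^2\le60c^2s\log p .
\]
For small $c$, Fano's inequality shows that the error is at least $\frac12b\alpha(s/2)^{1/q}$ with probability at least $3/4$, averaged over $v$ and the signs. Inadmissible signs have probability at most $1/4$. So for some $v$ and some admissible signs, this probability is at least $1/2$. That model belongs to $\Theta(s,b,\theta,0)\subseteq\Theta(s,b,\theta,\eps)$. \qed

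\subsection{Proof of Theorem~\ref{thm:example}}\label{secA3}
Let $m=\lfloor p/3\rfloor$, and choose disjoint sets $\cS,\cA,\cD$ of sizes $s,m,m$. With $v=\one_\cS/(4p)$, take the Gaussian model
\[
B_k=\one_\cA+(-1)^k\one_\cD,\qquad \Sigma_k=I_p+\Xi,\qquad \Xi=v\one_\cA^\top+\one_\cA v^\top,\qquad \varphi_k=b,\qquad \beta=b\one_\cS,
\]
with $\var(\cE)=1$. Since $B_0\perp B_1$ and $\|\Xi\|_1\le1/4$, it belongs to $\Theta(s,b,1,0)$. Note that $\|\Xi\|_2=\sqrt m\|v\|_2\le1/4$.

\medskip\noindent\textbf{Step 1: Limits of the sample moments.}
The matrix $C_k=I_p+B_kB_k^\top+\Xi$ has a simple top eigenvalue $\ell_k$, with $2m\le\ell_k-1\le2m+1/4$. Let $\phi_k$ be a unit eigenvector, and let $\Pi_k=I_p-\phi_k\phi_k^\top$. By the strong law of large numbers, almost surely,
\[
\hat H_k:=\hat U_k^\top\hat U_k/n\to H_k:=\Pi_kC_k,\qquad
\hat\psi_k:=\hat U_k^\top(\tilde Y_k-\hat U_k\beta)/n\to b\,\Pi_kB_k .
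\]
Put $t_k=B_k^\top\phi_k$. The eigenvalue equation is $(\ell_k-1)\phi_k=t_kB_k+\Xi\phi_k$. Multiplying it by $\phi_k^\top$ gives $t_k^2\ge m$. Multiplying it by $\Pi_k$ then gives $\|\Pi_kB_k\|_2\le\|v\|_2$. For $j\in\cS$, its $j$-th coordinate reads $(\ell_k-1)\phi_{kj}=v_j\one_\cA^\top\phi_k$. Since $t_k\phi_k=B_k-\Pi_kB_k$,
\[
(\Pi_kB_k)_j=-t_k\phi_{kj}=-v_j\,\frac{m-\one_\cA^\top\Pi_kB_k}{\ell_k-1}\le-\frac{v_j}3,\qquad
\|H_ke_j-e_j\|_2=\|v_j\one_\cA-\ell_k\phi_{kj}\phi_k\|_2\le3v_j\sqrt m .
\]
The same identity gives $|\phi_0^\top\phi_1|\le1/2$ for large $p$. As $H_k\succeq\frac34\Pi_k$, we get $(H_0+H_1)/2\succeq\frac3{16}I_p$.

Let $\alpha=b/(16p)$, and write $\bar H$ and $\bar\psi$ for the averages of $\hat H_k$ and $\hat\psi_k$ over $k$. Almost surely, for all large $n$, both $k$, and all $j\in\cS$,
\begin{equation}\label{eq:A10}
\hat\psi_{kj}\le-\alpha,\qquad \|\hat\psi_k\|_2\le5\alpha\sqrt s,\qquad \|\hat H_ke_j-e_j\|_2\le p^{-1/2},\qquad \bar H\succeq I_p/8 .
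\end{equation}
The rest of the argument is deterministic and holds for all $\lambda_w,\lambda_\delta\ge0$.

\medskip\noindent\textbf{Step 2: The transferring step.}
The vector $\Delta_w=\hat w-\beta$ minimizes $\frac12\Delta^\top\bar H\Delta-\bar\psi^\top\Delta+\lambda_w\|\beta+\Delta\|_1$. Comparison with $\Delta=0$ gives $\|\Delta_w\|_2\le80\sqrt s(\alpha+\lambda_w)$. Let $j\in\cS$. If $\hat w_j>0$, optimality gives $(\bar H\Delta_w)_j=\bar\psi_j-\lambda_w$. By \eqref{eq:A10},
\[
\Delta_{w,j}\le-(\alpha+\lambda_w)\big(1-80\sqrt{s/p}\big)\le-\alpha/2 .
\]
If $\hat w_j\le0$, then $\Delta_{w,j}\le-b\le-\alpha/2$ as well.

\medskip\noindent\textbf{Step 3: The debiasing step.}
Let $\Delta=\hat\beta^{\rm TF}-\beta$. We may assume $\|\Delta\|_2\le\alpha\sqrt s$, since otherwise the claim holds. Let $j\in\cS$. If $\hat\delta_j\le0$, then $\Delta_j\le\Delta_{w,j}\le-\alpha/2$. If $\hat\delta_j>0$, then $(\hat H_0\Delta)_j=\hat\psi_{0j}-\lambda_\delta\le-\alpha$, and so $\Delta_j\le-\alpha+\alpha\sqrt{s/p}\le-\alpha/2$. Thus $\|\Delta\|_2^2\ge s\alpha^2/4$. \qed

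\section{Proof of Auxiliary Lemmas}\label{secB}
We use the standard Hoeffding, Bernstein and net bounds for sub-Gaussian variables \citep[Chapters 2 and 4]{vershynin2018}.

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Write the first fold as $X=FB_k^\top+U$. Outside an event of probability at most $Cpe^{-cn}\le e^{-3L}$, the eigenvalues of $F^\top F/n'$ lie in $[1/2,2]$, $\|U\|_2\lesssim\sqrt n+\sqrt p$, and every column of $X$ has norm $O(\sqrt n)$. The last bound gives $\|W_k\|_{\max}\lesssim1/p$.

Let $\hat S$ be the diagonal matrix of the top $r$ singular values of $X$, and let $\hat V$ contain the corresponding right singular vectors. Since $n\wedge p$ is large, Weyl's inequality shows that the diagonal entries of $\hat S$ are of order $\sqrt{np}$. From $FB_k^\top\hat V=X\hat V-U\hat V$, the smallest singular value of $B_k^\top\hat V$ is at least $c\sqrt p$. The largest is at most $\|B_k\|_2\lesssim\sqrt p$. The claim follows from $W_k=\hat V\hat S/(\sqrt{n'}\,p)$.
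\end{proof}

\begin{lemma}\label{lem:det}
Let $(\xi_i,\zeta_i,z_i,w_i)_{i\le n}$ be i.i.d.\ copies of a sub-Gaussian vector $(\xi,\zeta,z,w)\in\R\times\R\times\R^d\times\R^d$, where $d\le2r$. Let $\hat T=n^{-1}\sum_i(\xi_i,z_i^\top)^\top(\zeta_i,w_i^\top)$.
\begin{enumerate}[label=(\alph*)]
\item $\E\det\hat T=c_n\det\E\hat T$, where $c_n=\prod_{i=0}^d(1-i/n)$.
\item Let $\kappa\ge1$ and $\sigma>0$. Suppose that
\[
\|\xi\|_{\psi_2}\lesssim1,\quad \|\zeta\|_{\psi_2}\lesssim\sigma,\quad \|z\|_{\psi_2}+\|w\|_{\psi_2}\lesssim\kappa,\quad \|\E zw^\top\|_2\lesssim1,\quad \|\E\xi w\|_2\lesssim1/\kappa .
\]
Put $\tau=|\E\xi\zeta|+\|\E z\zeta\|_2/\kappa$. Then, for $2\le q\lesssim n/\kappa^4$,
\[
\|\det\hat T-\E\det\hat T\|_{L^q}\lesssim(\sigma+\kappa^2\tau)\sqrt{q/n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expand the determinant by multilinearity, choosing one observation for each column. If an observation is chosen twice, two columns are proportional and the term vanishes. Otherwise the columns are independent, and the term has expectation $n^{-d-1}\det\E\hat T$. There are $n(n-1)\cdots(n-d)$ such terms.

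(b) Let $\upsilon=\tau+\sigma/\kappa^2$. Multiply the first row by $\kappa$ and the first column by $1/(\kappa\upsilon)$. This divides the determinant by $\upsilon$. Each entry now has mean $O(1)$ and is an average of i.i.d.\ variables with $\psi_1$-norm $O(\kappa^2)$. By Bernstein's inequality, each centered entry has $L^{(d+1)q}$-norm $O(\kappa^2\sqrt{q/n})$, which is $O(1)$. Expanding the determinant and using H\"older's inequality gives $\|\det\hat T-\det\E\hat T\|_{L^q}\lesssim\upsilon\kappa^2\sqrt{q/n}$. Centering at the mean at most doubles this norm.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $q_0\ge2$ be even. Let $\chi_1,\dots,\chi_m$ be independent and centered, with $\|\chi_i\|_{L^q}\le\sigma\sqrt q$ for $2\le q\le q_0$. Then $|m^{-1}\sum_i\chi_i|\le C\sigma\sqrt{q_0/m}$ with probability at least $1-e^{-q_0}$.
\end{lemma}
\begin{proof}
By symmetrization, $\|\sum_i\chi_i\|_{L^{q_0}}\le2\|\sum_i\sg_i\chi_i\|_{L^{q_0}}$ for independent fair signs $\sg_i$. Expanding the $q_0$-th power on the right leaves only even moments of order at most $q_0$. Each is at most the corresponding moment of $N(0,C\sigma^2)$. Hence $\|\sum_i\chi_i\|_{L^{q_0}}\lesssim\sigma\sqrt{mq_0}$, and Markov's inequality applies.
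\end{proof}

\begin{lemma}\label{lem:pilot}
Assume the conditions of Theorem~\ref{thm:upper}, and use the notation of Appendix~\ref{secA1}. For each group there is an event $\Omega_\cG$, determined by the variables $f,u$ in its first three folds, with $\Pp(\Omega_\cG^c)\le e^{-2L}$. On this event the quantities in \eqref{eq:A2} are well defined, and:
\begin{enumerate}[label=(\roman*)]
\item $|\omega|\asymp1$ and $\omega\det D>0$.
\item $\|G\|_2+\|\tilde G\|_2\lesssim\gamma$, \ $\|\tilde G\|_{\max}\lesssim1$, \ $\|B\tilde G^\top\|_{\max}+\|V\|_{\max}\lesssim p^{-1/2}$, \ and $\|M-D\|_2\lesssim\gamma/\sqrt p$.
\item For each $j$, $\omega V_{j\cdot}\adj(M)Da=\mu_j+O(b\varpi)$. Here $\mu_j$ is determined by the same variables, $|\mu_j|\lesssim b\gamma/\sqrt n$, and $|\E(\one_{\Omega_\cG}\mu_j)|\lesssim b\varpi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the single version, use the event of Lemma~\ref{lem:W}. Then $\omega=\det(B_k^\top W_k)^2\asymp1$, and $G=\tilde G$ has entries $O(1/p)$. The matrices $BG^\top$, $M-D=G^\top\Sigma_kG$ and $V=\Sigma_kG-BG^\top\Sigma_kG$ also have entries $O(1/p)$. All claims follow, with $\mu_j=0$.

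Now consider the paired version, in which $\eps\le\theta$ and $\|\Sigma^-\|_2\le\|\Sigma^-\|_1\le\eps$. Put
\[
\delta=\frac1{\theta}\sqrt{\frac{L}{np}} .
\]
Since $g=\max\{1/(\theta\sqrt p),\,1/(\theta^2\sqrt{np})\}$, condition \eqref{eq:C2} gives
\begin{equation}\label{eq:B1}
(1+g)\delta\le(1+g)^2\sqrt{L/n}\le C_*^{-1/2},\qquad
\frac{\delta}{\theta\sqrt n}\le\delta^2\sqrt p\le\frac{gL}{\sqrt n}\le C_*^{-1/2},\qquad
\frac1{\theta p}\le C_*^{-1}.
\end{equation}

\medskip\noindent\textbf{Step 1: Odd and even errors.}
Write the second fold of domain $k$ as $FB_k^\top+U$. Then $\hat B_k=B_kA_k+\Gamma_k^o+\Gamma_k^e$, where
\[
A_k=\frac{F^\top F}{n'}B_k^\top W_k,\qquad \Gamma^o_k=\frac{(B_kF^\top U+U^\top FB_k^\top)W_k}{n'},\qquad \Gamma_k^e=\frac{U^\top UW_k}{n'} .
\]
The matrix $\Gamma_k^o$ is odd in $U$, and $\Gamma_k^e$ is even. Tildes will denote the same objects for the third fold.

Condition on the first folds and on all factors. We require the events of Lemma~\ref{lem:W} for both domains, and that the matrices $F^\top F/n'$ in folds two and three have eigenvalues in $[1/2,2]$. Then $A=\diag(A_k,A_l)$ and $\tilde A$ have singular values of order one. Also $\det A\det\tilde A>0$, because both folds use the same $W_k$ and $W_l$.

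For a unit vector $t$ and $h\le r$,
\[
t^\top\Gamma_k^oe_h=\frac1{n'}\sum_iu_i^\top\big\{(t^\top B_kf_i)W_ke_h+(f_i^\top B_k^\top W_ke_h)t\big\}.
\]
The vector in braces has norm $O(\|f_i\|_2)$. So each column of $\Gamma^o_k$ is a centered sub-Gaussian vector with $\psi_2$-norm $O(n^{-1/2})$. Each entry of $\Gamma_k^e$ has mean $O(1/p)$, and is an average of i.i.d.\ variables with $\psi_1$-norm $O(p^{-1/2})$.

Write $B=ES$, with $S=(B^\top B)^{1/2}$ and $E^\top E=I_{2r}$. Assumption~\ref{as3} gives $\|S^{-1}\|_2\lesssim1/(\theta\sqrt p)$ and $\|E\|_{\max}\lesssim p^{-1/2}$. Define $Z^o=[\Gamma_k^o,\Gamma_l^o]A^{-1}S^{-1}$, define $Z^e$ in the same way, and let $Z=Z^o+Z^e$. Then
\[
\hat B=(E+Z)SA,\qquad \tilde B=(E+\tilde Z)S\tilde A .
\]

Let $\Omega_\cG$ be the event that the requirements above hold, together with the following bounds and their versions with the two folds exchanged. Here $H$ ranges over $\{I_p,\Sigma^-\}$.
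\begin{equation}\label{eq:B2}
\begin{gathered}
\|Z^e\|_{\max}\lesssim\frac1{\sqrt p}\Big(\delta+\frac1{\theta p}\Big),\qquad
\|Z^o\|_{\max}+\|E^\top Z^o\|_2\lesssim\delta,\qquad \|Z^o\|_2\lesssim\frac1{\theta\sqrt n},\\
\|(E+\tilde Z^e)^\top HZ^o\|_2\lesssim\|H\|_2\,\delta,\qquad
\|\tilde Z^{o\top}HZ^o\|_2\lesssim\|H\|_2\,\frac{\delta}{\theta\sqrt n}.
\end{gathered}
\end{equation}
The first bound follows from Bernstein's inequality, and it implies $\|Z^e\|_2\lesssim\delta+1/(\theta p)$. The second follows from the sub-Gaussian tail bound. The third follows from a net argument and $L\le p$. For the last two, condition also on the other fold, and apply the tail bound in the directions given by the columns of $H(E+\tilde Z^e)$ and $H\tilde Z^o$. There are $O(p)$ events in all. With large enough implicit constants, $\Pp(\Omega_\cG^c)\le e^{-2L}$.

Let the \emph{flip} be the map $U\mapsto-U$, applied to folds two and three of both domains. It preserves the joint law, because $u$ is symmetric and independent of $f$. It negates $Z^o$ and $\tilde Z^o$, and it fixes $Z^e,\tilde Z^e,A,\tilde A$. Hence it also fixes the event $\Omega_\cG$.

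\medskip\noindent\textbf{Step 2: Proof of (i) and (ii).}
Put
\[
R=I+E^\top Z,\qquad \tilde R=I+E^\top\tilde Z,\qquad T_H=(E+\tilde Z)^\top H(E+Z).
\]
By \eqref{eq:B1} and \eqref{eq:B2}, for large $C_*$ the matrices $R,\tilde R,T_{I}$ are within $1/2$ of the identity in spectral norm, and $\|T_{\Sigma^-}\|_2\lesssim\eps$. We have $B^\top\hat B=SRSA$ and $\tilde B^\top\hat B=\tilde A^\top ST_ISA$. Therefore
\begin{equation}\label{eq:B3}
\begin{gathered}
G=(E+Z)R^{-1}S^{-1},\qquad \tilde G=(E+\tilde Z)\tilde R^{-1}S^{-1},\qquad
\omega=\frac{(-1)^r\det R\,\det\tilde R}{\det A\,\det\tilde A\,(\det T_I)^2},\\
B\tilde G^\top=E\tilde R^{-\top}(E+\tilde Z)^\top,\qquad
M-D=S^{-1}\tilde R^{-\top}T_{\Sigma^-}R^{-1}S^{-1}.
\end{gathered}
\end{equation}
Since $\det D$ has sign $(-1)^r$, this proves (i). It also gives
\begin{align*}
\|G\|_2+\|\tilde G\|_2&\lesssim\Big(1+\frac1{\theta\sqrt n}\Big)\frac1{\theta\sqrt p}\lesssim g,&
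\|\tilde G\|_{\max}&\lesssim\frac{p^{-1/2}+\delta}{\theta\sqrt p}\le\frac1{\theta p}+g\delta\lesssim1,\\
\|B\tilde G^\top\|_{\max}&\lesssim\frac{p^{-1/2}+\delta}{\sqrt p}\lesssim\frac1{\sqrt p},&
\|M-D\|_2&\lesssim\frac{\eps}{\theta^2p}\le\frac1{\theta p}\le\frac g{\sqrt p}.
\end{align*}
Next, $V=\{\Sigma^-(E+Z)-E\tilde R^{-\top}T_{\Sigma^-}\}R^{-1}S^{-1}$. Both $\Sigma^-(E+Z^e)$ and $E\tilde R^{-\top}T_{\Sigma^-}$ have entries $O(\eps/\sqrt p)$. Hence
\begin{equation}\label{eq:B4}
\|V-\Sigma^-Z^oR^{-1}S^{-1}\|_{\max}\lesssim\frac\eps{\theta p}=\varpi,\qquad \|\Sigma^-Z^o\|_{\max}\lesssim\eps\delta .
\end{equation}
In particular $\|V\|_{\max}\lesssim1/p+\delta/\sqrt p\lesssim p^{-1/2}$, which completes (ii).

\medskip\noindent\textbf{Step 3: Proof of (iii).}
Define
\[
\mu_j=(\Sigma^-Z^o)_{j\cdot}\,\nu,\qquad \nu=\omega R^{-1}S^{-1}\adj(M)Da .
\]
The decomposition in (iii) follows from \eqref{eq:B4}. Since $\|\nu\|_2\lesssim b/(\theta\sqrt p)$,
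\[
|\mu_j|\lesssim\frac{\eps\delta b}{\theta\sqrt p}\le\frac{\delta b}{\sqrt p}\le\frac{bg}{\sqrt n}\sqrt{\frac Lp}\le\frac{bg}{\sqrt n}.
\]

It remains to bound the mean. The term $\tilde Z^{o\top}HZ^o$ is fixed by the flip. So, by \eqref{eq:B2}, the flip changes $R,\tilde R,T_I$ by $O(\delta)$ and $T_{\Sigma^-}$ by $O(\eps\delta)$. By \eqref{eq:B3} and $\eps/(\theta^2p)\le1$, it changes $\omega$, $R^{-1}$ and $\adj(M)$ by $O(\delta)$. It therefore sends $\nu$ to a vector $\nu'$ with $\|\nu-\nu'\|_2\lesssim\delta b/(\theta\sqrt p)$. The flip negates $Z^o$ and preserves both the law and $\Omega_\cG$. Thus
\[
|\E(\one_{\Omega_\cG}\mu_j)|=\tfrac12\big|\E\{\one_{\Omega_\cG}(\Sigma^-Z^o)_{j\cdot}(\nu-\nu')\}\big|
\lesssim\frac{\eps\delta^2b}{\theta\sqrt p}=b\varpi\,\delta^2\sqrt p\le b\varpi,
\]
where the last step uses \eqref{eq:B1}.
\end{proof}

The last lemma is a standard second-moment calculation for Gaussian mixtures.

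\begin{lemma}\label{lem:mix}
Let $P_a=\frac12N(a,I_n)+\frac12N(-a,I_n)$. For all $a,a'\in\R^n$,
\[
\KL(P_a\|P_{a'})\le5\min(1,\|a\|_2^2+\|a'\|_2^2)\,\|a-a'\|_2^2 .
\]
\end{lemma}
\begin{proof}
Joint convexity gives $\KL(P_a\|P_{a'})\le\|a-a'\|_2^2/2$. It remains to treat the case $t:=\max(\|a\|_2,\|a'\|_2)\le1$. The density of $P_a$ relative to $N(0,I_n)$ is $\ell_a(z)=e^{-\|a\|_2^2/2}\cosh(a^\top z)\ge e^{-1/2}$. Under $N(0,I_n)$, we have $\E\,\ell_a\ell_{a'}=\cosh(a^\top a')$. Bounding KL by the $\chi^2$ divergence gives
\begin{align*}
\KL(P_a\|P_{a'})\le e^{1/2}\,\E(\ell_a-\ell_{a'})^2
&=e^{1/2}\sum_{j\ge1}\frac{\|a^{\otimes2j}-a'^{\otimes2j}\|_2^2}{(2j)!}\\
&\le e^{1/2}\|a-a'\|_2^2\sum_{j\ge1}\frac{(2j)^2t^{4j-2}}{(2j)!}\le e^{3/2}t^2\|a-a'\|_2^2 .
\end{align*}
Since $e^{3/2}<5$, the claim follows.
\end{proof}

\end{document}
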